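# Gromov–Hausdorff Stable Persistent Homology via Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Rips-type ellipsoid complexes replace the balls of the Rips construction by ellipsoids that follow the tangent directions of the data. Canova, Kališnik, Moser, Rieck and Žegarac orient these ellipsoids by local PCA and prove that the barcodes are stable under sufficiently small pointwise perturbations of a generic point cloud. They leave open whether another tangent estimator can give Gromov–Hausdorff stability. We show that it can. We attach one ellipsoid to each point of an arbitrary finite subset of $\mathbb R^n$ so that the barcode is Lipschitz in the Gromov–Hausdorff distance, with no assumption of genericity, equal cardinality or small perturbation. On dense samples of a manifold, these ellipsoids approximate the tangent-normal ones. For $n\ge3$, the Lipschitz constant has the optimal order in the axis ratio and in the ratio of diameter to neighborhood radius. A variant needs no neighborhood size and has a constant independent of the data.

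## Introduction

One reason for the usefulness of Rips barcodes is that they are Lipschitz with respect to the Gromov–Hausdorff distance $d_{GH}$ [CSO14]. A point cloud may be moved, resampled or enlarged by nearby points with little effect on its barcode. For data close to a manifold, ellipsoids stretched along the tangent directions can give a clearer signal than balls. This was observed by Breiding et al. [BKSW18] and supported by the reconstruction theorem of Kališnik and Lešnik [KL24].

Canova et al. [Can+24] define a Rips-type ellipsoid filtration $E^q(X)$ with axis ratio $q$ for general point clouds, using PCA on $k$ nearest neighbors. Their main theorem [Can+24, Theorem 4.2] says that moving each point of a $k$-generic cloud $X$ by at most $\delta<\delta_u(X)$ changes the barcode by at most $Cq\operatorname{diam}(X)\delta$. The constant $C$ blows up, and $\delta_u(X)$ tends to zero, when two points approach each other or a spectral gap closes. Points may not be added or removed. In their conclusion, the authors propose replacing PCA in order to obtain Gromov–Hausdorff stability, and removing the neighborhood size from the input.

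In this paper we do both. We define the *secant ellipsoid filtration* $E^{q,r}(X)$, where $r$ is a neighborhood radius. It differs from $E^q(X)$ only in how the ellipsoid at each point is chosen. We prove the following.

- For all finite $X,Y\subset\mathbb R^n$ of diameter at most $D$,
$$d_b\big(\operatorname{dgm}E^{q,r}(X),\operatorname{dgm}E^{q,r}(Y)\big)\le C_n\,q^3(1+D/r)^2\,d_{GH}(X,Y)$$
(Theorem 3.1). The order $q^3(D/r)^2$ is forced on every estimator that finds the tangent lines of isolated segments of length $r$ (Proposition 3.3).
- On a sufficiently dense sample of a manifold of reach $\tau$, the filtration agrees with the one built from the true tangent spaces up to a factor $1+C_nqr/\tau$. The dimension of the manifold is not an input (Theorem 2.4).
- Tying $r$ to the filtration scale gives an ellipsoid filtration whose only parameter is $q$ and whose Lipschitz constant is $C_nq^4$ (Theorem 4.1).

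We also give a variant with a dimension-free constant (Theorem 4.2), and we sharpen the bound of [Can+24] for the PCA filtration itself (Proposition 4.3).

The stability results for tangent estimators that we know of compare data inside a common ambient space. Local covariance matrices are stable in Wasserstein distances [DMM20, LON21], and the Voronoi covariance measure is Hölder stable in the Hausdorff distance [MOG11]. Even a Lipschitz bound in the Hausdorff distance would not suffice here, because clouds at Gromov–Hausdorff distance $\delta$ can in general be aligned only to order $\sqrt\delta$ [Mém08]. We therefore never align the clouds. We form a convex set of local second-moment matrices, equip it with a norm determined by pairwise distances, and pick one matrix with a Lipschitz selector of the kind constructed by Shvartsman [Shv04].

Section 1 collects the background. Section 2 defines secant ellipsoids and compares them with tangent-normal ellipsoids. Section 3 proves the stability theorem and its sharpness, and Section 4 contains the further stability results. The selector is constructed in the Appendix.

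## 1 Preliminaries: Filtrations, Correspondences and Selectors

A point cloud is a non-empty finite subset of $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\preceq$ for the semidefinite order. We fix $q\ge1$ and put $\kappa=1-q^{-2}$. The symbol $C_n$ denotes constants depending only on $n$. Homology is taken over a field, in any fixed degree, and $d_b$ is the bottleneck distance.

**Definition 1.1.** Let $X$ be a point cloud with a seminorm $p_x$ on $\mathbb R^n$ for each $x\in X$. Let $\mathcal E_x$ be the symmetric convex body with support function
$$H_x(u)=\big(q^{-2}|u|^2+\kappa\,p_x(u)^2\big)^{1/2}.$$
The **Rips-type complex** at scale $\varepsilon\ge0$ is the flag complex on $X$ in which $x$ and $y$ are joined if $x+\varepsilon\mathcal E_x$ meets $y+\varepsilon\mathcal E_y$.

If $p_x(u)^2=u^TSu$, then $\mathcal E_x$ is the ellipsoid $(q^{-2}I+\kappa S)^{1/2}\mathbb B$. If $S$ is the orthogonal projection onto a subspace $T$, this is the **$q$-ellipsoid along $T$**, with semi-axes $1$ in $T$ and $1/q$ in $T^\perp$. Taking $T$ from local PCA gives the filtration $E^q(X)$ of [Can+24]. For a sample of a manifold $M$, taking $T=T_xM$ gives their tangent-normal filtration, which we denote by $E^q(X;M)$.

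The two bodies meet exactly when $y-x\in\varepsilon(\mathcal E_x+\mathcal E_y)$. Thus $\{x,y\}$ appears at the **edge value**
$$\varepsilon(x,y)=\max_{u\ne0}\frac{\langle u,y-x\rangle}{H_x(u)+H_y(u)}.\tag{1}$$
All our seminorms satisfy $p_x\le\sqrt2\,|\cdot|$, so that
$$|x-y|/\sqrt8\ \le\ \varepsilon(x,y)\ \le\ q|x-y|/2.\tag{2}$$

A **correspondence** is a set $J\subset X\times Y$ that projects onto both factors. Its **distortion** is the maximum of $\big||x-y|-|x'-y'|\big|$ over $(x,x'),(y,y')\in J$. The distance $d_{GH}(X,Y)$ is half the least distortion of a correspondence.

**Theorem 1.2** ([CSO14, Theorem 2.3 and Proposition 4.2]). *Consider filtrations by flag complexes on $X$ and $Y$, a correspondence $J$, and $b\ge0$. Suppose that for all $(x,x'),(y,y')\in J$, whenever one of $\{x,y\}$, $\{x',y'\}$ is a simplex at scale $\varepsilon$, the other is a simplex at scale $\varepsilon+b$. Then the bottleneck distance of the two diagrams is at most $b$.*

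We also need a way of choosing a point from a convex set. Below, $d_H$ is the Hausdorff distance.

**Lemma 1.3** (Selector). *One can assign a point $\operatorname{St}(C)\in C$ to every non-empty, compact, convex, finite-dimensional subset $C$ of a real normed space so that the following holds. For each $d$ there are $\Gamma_d\ge1$ and $\theta_d\in(0,\frac12]$ such that, for sets of dimension at most $d$:*

*(a) $\operatorname{St}(\iota C)=\iota\operatorname{St}(C)$ for every affine isometric embedding $\iota$ of the affine hull of $C$ into a normed space;*

*(b) $\|\operatorname{St}(C)-\operatorname{St}(C')\|\le\Gamma_d\,d_H(C,C')$ for $C,C'$ in the same space;*

*(c) $\ell(\operatorname{St}(C))\ge\theta_d\max_C\ell+(1-\theta_d)\min_C\ell$ for every affine function $\ell$.*

The existence of a selector satisfying (b), and the idea of building one from barycenters, are due to Shvartsman [Shv04]. We claim no novelty for the lemma, but we prove it in the Appendix because we need all three properties together. By (a), applied to a point reflection, $\operatorname{St}$ returns the center of a centrally symmetric set.

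## 2 Secant Ellipsoid Complexes and Their Properties

Adding nearly coincident points to a cloud can reweight a PCA neighborhood almost arbitrarily, while barely moving the cloud in $d_{GH}$. This is the instability under augmentation of [Can+24, Section 4.2]. We respond by considering all weightings at once and then selecting one of the resulting matrices.

### 2.1 Defining Secant Ellipsoid Complexes

Fix $r>0$. Let $\omega(t)=\min\{1,(2-t)_+\}$ and $\Lambda=16n^2$. The function $\omega$ is $1$-Lipschitz. For $t\ge0$ it satisfies $t\omega(t)\le1$ and $(1+t)\omega(t)\le2$.

**Definition 2.1.** For $x,z\in X$, the **secant** from $x$ to $z$ is
$$a_x(z)=\omega\Big(\frac{|z-x|}r\Big)\frac{z-x}r.$$
We put
$$K_x=\operatorname{conv}\{\pm a_x(z):z\in X\},\qquad G_x=\operatorname{conv}\Big\{\pm\frac{z-x}{r+|z-x|}:z\in X\Big\},$$
and $h_x(u)=\max_{a\in K_x}\langle u,a\rangle$. The set of **admissible matrices** at $x$ is
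$$\mathcal Q_x=\Big\{S=\sum_\alpha\mu_\alpha a_\alpha a_\alpha^T\ :\ a_\alpha\in K_x,\ \mu_\alpha\ge0,\ \sum_\alpha\mu_\alpha\le\Lambda,\ S\preceq I\Big\},$$
where the sums are finite. On the linear span $\mathcal L_x$ of $\mathcal Q_x$ we define
$$\|S\|_x=\sup\Big\{\frac{|u^TSu|}{h_x(u)}:u\in G_x,\ h_x(u)>0\Big\}.$$

Both $K_x$ and $G_x$ lie in $\mathbb B$, and $K_x\subset2G_x$. The set $\mathcal Q_x$ is compact and convex, has dimension at most $n(n+1)/2$, and contains $aa^T$ for each $a\in K_x$.

The supremum is finite because $\langle u,a\rangle^2\le h_x(u)^2$ for $a\in K_x$. If it vanishes, then the quadratic form of $S$ vanishes on $\operatorname{span}K_x$, which contains the range of $S$, so $S=0$. Hence $\|\cdot\|_x$ is a norm. When $K_x=\{0\}$, the space $\mathcal L_x$ is trivial.

**Definition 2.2.** The **shape matrix** at $x$ is $S_x=S_{x,r}=2\operatorname{St}(\mathcal Q_x)$, where the selector is applied in $(\mathcal L_x,\|\cdot\|_x)$. The **secant ellipsoid filtration** $E^{q,r}(X)$ is the filtration of Definition 1.1 with $p_x(u)=(u^TS_xu)^{1/2}$.

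The matrix $S_x$ is a weighted second moment of vectors built from points within distance $2r$ of $x$. More distant points influence the weights through $G_x$. This is what will let us compare ellipsoids whose centers are far apart.

Write $\Gamma$ and $\theta$ for the constants of Lemma 1.3 in dimension $n(n+1)/2$. Then
$$2\theta\,h_x(u)^2\le p_x(u)^2\le2\Lambda\,h_x(u)^2,\qquad p_x(u)\le\sqrt2\,|u|.\tag{3}$$
The upper bounds follow from $S_x/2\in\mathcal Q_x$. The lower bound is Lemma 1.3(c) for $\ell(S)=u^TSu$, whose minimum on $\mathcal Q_x$ is $0$ and whose maximum is at least $h_x(u)^2$.

### 2.2 Relation between Secant and Tangent-Normal Ellipsoids

Where the data is nearly flat, $\mathcal Q_x$ is close to the set $\{0\preceq S\preceq P\}$ for a projection $P$. The center of that set is $P/2$, which explains the factor $2$ in Definition 2.2.

**Lemma 2.3** (Flat neighborhoods). *Let $T$ be a linear subspace with orthogonal projection $P$, and let $\beta\ge0$. Suppose that $h_x\ge|\cdot|/4$ on $T$ and $h_x\le\beta|\cdot|$ on $T^\perp$. Then*
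$$\big|p_x(u)-|Pu|\big|\le C_n\beta|u|\qquad\text{for all }u\in\mathbb R^n.$$
*In particular, if $\beta=0$, then $\mathcal E_x$ is exactly the $q$-ellipsoid along $T$.*

*Proof.* The hypotheses say that $PK_x\supset\frac14(\mathbb B\cap T)$ and that $|a-Pa|\le\beta$ for $a\in K_x$. Choose an orthonormal basis $(e_j)$ of $T$ and vectors $a_j\in K_x$ with $Pa_j=e_j/4$. Let $T'$ be their span, with orthogonal projection $P'$. For $u=\sum\lambda_ja_j$ we have $\|\lambda\|_1\le4\sqrt n\,|Pu|$. Therefore
$$u\in4\sqrt n\,|u|K_x\quad\text{and}\quad|u-Pu|\le4\sqrt n\,\beta|u|\qquad(u\in T').\tag{4}$$
Since $\dim T'=\dim T$, the operator norm of $P-P'$ is at most $4\sqrt n\,\beta$. Thus $|a-P'a|\le\beta':=(1+4\sqrt n)\beta$ for $a\in K_x$.

Let $\mathcal Q_0=\{S:0\preceq S\preceq P'\}$. By the spectral theorem and (4), each element of $\mathcal Q_0$ is a sum of at most $n$ matrices $\mu aa^T$ with $a\in K_x$ and $0\le\mu\le16n$. Hence $\mathcal Q_0\subset\mathcal Q_x$.

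Conversely, if $S=\sum\mu_\alpha a_\alpha a_\alpha^T\in\mathcal Q_x$, then $P'SP'\in\mathcal Q_0$. By (4) we have $P'a_\alpha\in4\sqrt nK_x$, so for $u\in G_x$,
$$|u^T(S-P'SP')u|\le\sum_\alpha\mu_\alpha|\langle u,a_\alpha-P'a_\alpha\rangle|\,|\langle u,a_\alpha+P'a_\alpha\rangle|\le\Lambda\beta'(1+4\sqrt n)\,h_x(u).$$
Thus $d_H(\mathcal Q_x,\mathcal Q_0)\le C_n\beta$ in $\mathcal L_x$. The set $\mathcal Q_0$ is symmetric about $P'/2$, so Lemma 1.3 gives $\|S_x-P'\|_x\le C_n\beta$.

A unit vector $u\in T'$ lies in $8\sqrt n\,G_x$ and has $0<h_x(u)\le1$. Hence $|p_x(u)-1|\le|p_x(u)^2-1|\le C_n\beta$. For $u\perp T'$, (3) gives $p_x(u)\le\sqrt{2\Lambda}\,\beta'|u|$. The triangle inequality for $p_x$ now yields $\big|p_x(u)-|P'u|\big|\le C_n\beta|u|$ for all $u$. Replacing $P'$ by $P$ costs at most $4\sqrt n\,\beta|u|$. ∎

**Theorem 2.4.** *Let $M\subset\mathbb R^n$ be a smooth compact submanifold without boundary, of reach at least $\tau$. Let $X\subset M$ be a point cloud such that every point of $M$ is within distance $\rho$ of $X$. If $8\rho\le r\le\tau$, then for all $\varepsilon\ge0$,*
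$$E^q_{\varepsilon/\lambda}(X;M)\subset E^{q,r}_\varepsilon(X)\subset E^q_{\lambda\varepsilon}(X;M),\qquad\lambda=1+C_n\,qr/\tau.$$

*Proof.* We use two standard facts. For $x,z\in M$ one has $\operatorname{dist}(z-x,T_xM)\le|z-x|^2/(2\tau)$ [Fed59, Theorem 4.18]. Unit-speed geodesics of $M$ have acceleration at most $1/\tau$ [NSW08, Proposition 6.1].

Since $t^2\omega(t)\le2$, the first fact gives
$$h_x(u)\le(r/\tau)|u|\qquad(u\perp T_xM).\tag{5}$$
Given a unit vector $e\in T_xM$, follow the geodesic from $x$ in direction $e$ for length $r-\rho$, and choose $z\in X$ within $\rho$ of its endpoint. Then $|z-x|\le r$, and the second fact gives
$$h_x(e)\ge\frac{\langle z-x,e\rangle}r\ge1-\frac{2\rho}r-\frac r{2\tau}\ge\frac14.\tag{6}$$
So Lemma 2.3 applies with $\beta=r/\tau$. Let $H^0_x$ be the support function of the $q$-ellipsoid along $T_xM$. Then
$$|H_x(u)-H_x^0(u)|\le C_n\beta|u|\le C_nq\beta\min\{H_x(u),H^0_x(u)\}.$$
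Each of the two ellipsoids therefore lies in the $\lambda$-dilate of the other. ∎

## 3 Stability of Secant Ellipsoid Complexes

The main result of the paper is the following.

**Theorem 3.1.** *Let $q\ge1$ and $r>0$. For all point clouds $X,Y\subset\mathbb R^n$ of diameter at most $D$,*
$$d_b\big(\operatorname{dgm}E^{q,r}(X),\operatorname{dgm}E^{q,r}(Y)\big)\le C_n\,q^3(1+D/r)^2\,d_{GH}(X,Y).$$

Since $d_{GH}\le d_H$, the theorem covers pointwise perturbations of every size, as well as the insertion and deletion of points.

### 3.1 Notation

Fix a correspondence $J$ between $X$ and $Y$ with distortion at most $\delta$. We write $j\in J$ as $(x_j,x_j')$, and set $d_{ij}=|x_i-x_j|$, $p_i=p_{x_i}$, and so on. Primes denote the same objects for $Y$. Let
$$Z=\Big\{c\in\mathbb R^J:\sum_jc_j=0\Big\},\qquad Vc=\sum_jc_jx_j,\qquad V'c=\sum_jc_jx'_j.$$
For $i\in J$ define a norm on $Z$ by
$$N_i(c)=\sum_{j\ne i}|c_j|(r+d_{ij}).$$
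Since $Vc=\sum_{j\ne i}c_j(x_j-x_i)$, we have
$$G_i=\{Vc:N_i(c)\le1\},\qquad|Vc|\le N_i(c),\qquad|N_i-N_i'|\le(\delta/r)N_i.\tag{7}$$
Rescaling the clouds and $r$ by a common factor leaves the shape matrices unchanged, so we may take $r=1$ in proofs.

### 3.2 Obstructions to Stronger Statements

We first explain why the axis lengths are allowed to vary from point to point.

**Example 3.2.** Let $q>1$. Suppose a rule always assigns to $x$ a $q$-ellipsoid along a non-trivial proper subspace, and that this subspace depends only on $(X-x)\cap2r\mathbb B$. Then all isolated points receive the same subspace $T$. A cloud of two points at distance $d>2r$ becomes connected at scale $d/2$ if their difference lies in $T$, and at scale $qd/2$ if it lies in $T^\perp$. So isometric clouds have different barcodes. In our construction an isolated point receives a ball.

Next we show that the dependence on $q$ and $D/r$ in Theorem 3.1 is optimal.

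**Proposition 3.3** (Sharpness). *Let $n\ge3$, $q\ge2$ and $\ell\ge40r$. There are point clouds $X,Y\subset\mathbb R^n$ of diameter at most $D=\ell+r$ with*
$$d_b\big(\operatorname{dgm}E^{q,r}(X),\operatorname{dgm}E^{q,r}(Y)\big)\ge\tfrac1{30}\,q^3(1+D/r)^2\,d_{GH}(X,Y)>0$$
*in degree $0$. Each cloud samples two segments of length $r$, as densely as desired. The same bound holds for every construction that assigns to each of these points the $q$-ellipsoid along its segment.*

*Proof.* We work in $\mathbb R^3\subset\mathbb R^n$. Let $\sigma=(q^2-1)^{-1/2}$. For $\zeta\in\{0,\sigma\}$ put
$$\xi=(1-\zeta^2-\sigma^2)^{1/2},\qquad a=(\xi,\zeta,\sigma),\qquad b=(\xi,-\zeta,-\sigma).$$
Take any finite $\mathcal T\subset[-1,1]$ containing $\pm1$, and let
$$X_\zeta=\{\tfrac r2sa:s\in\mathcal T\}\cup\{\ell e_3+\tfrac r2tb:t\in\mathcal T\}.$$
The segments are more than $2r$ apart. By Lemma 2.3 with $\beta=0$, each point receives the $q$-ellipsoid $\mathcal E_a$ or $\mathcal E_b$ along its segment.

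Distances within a segment do not depend on $\zeta$. The other squared distances are
$$\ell^2-\ell r\sigma(s+t)+\tfrac{r^2}4(s^2+t^2)-\tfrac{r^2}2st\,(1-2\sigma^2-2\zeta^2).$$
They change by at most $r^2\sigma^2$ as $\zeta$ changes, and the distances themselves are at least $\ell/2$. Therefore
$$d_{GH}(X_0,X_\sigma)\le\frac{r^2\sigma^2}{2\ell}\le\frac{r^2}{q^2\ell}.$$
The clouds are not isometric, since their diameters, attained at $s=t=-1$ or at $s=-t=\pm1$, change strictly with $\zeta$ in either case unless the two cases interchange. In any event, positivity of $d_{GH}$ follows from Theorem 3.1 and the lower bound on $d_b$ that we now prove.

Let $\nu$ be the norm with unit ball $\mathcal E_a+\mathcal E_b$. Since $\nu(tb-sa)\le1$, every edge between the segments has value within $r/2$ of $\ell\nu(e_3)$. The reflection $u_1\mapsto-u_1$ exchanges the support functions of $\mathcal E_a$ and $\mathcal E_b$. By convexity, the maximum in (1) for the vector $e_3$ is therefore attained with $u_1=0$. With $w=(0,\zeta,\sigma)$ we obtain
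$$\nu(e_3)=\frac12\Big(e_3^T(q^{-2}I+\kappa ww^T)^{-1}e_3\Big)^{1/2}=\frac q2\Big(1-\frac1{2+\zeta^2/\sigma^2}\Big)^{1/2}.$$
This equals $q/\sqrt8$ for $\zeta=0$ and $q/\sqrt6$ for $\zeta=\sigma$.

Each degree-$0$ barcode consists of one infinite bar, bars of length at most $r/2$, and one bar $[0,t_\zeta)$ with $|t_\zeta-\ell\nu(e_3)|\le r/2$. We have $t_\sigma-t_0\ge0.054\,q\ell-r\ge q\ell/25$. The point $(0,t_\sigma)$ is thus at distance at least $q\ell/25$ from the other diagram, including its diagonal. So $d_b\ge q\ell/25$, and the claim follows from $1+D/r\le1.05\,\ell/r$. ∎

### 3.3 Proof of Stability

The proof has three steps. We first compare inner products of secants. We then embed the two sets of admissible matrices isometrically in one normed space, where they turn out to be close. Finally, we transfer the maximizer in (1) from $X$ to $Y$ by writing it as a combination of data points with controlled coefficients.

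#### 3.3.1 Stability of the Secants

Fix $i\in J$, and write $a_j=a_{x_i}(x_j)$ and $a_j'=a_{x_i'}(x_j')$. We call $\sum\lambda_ja_j$ and $\sum\lambda_ja_j'$ **partners** when $\|\lambda\|_1\le1$. Each element of $K_i$ has a partner in $K_i'$, and conversely.

**Lemma 3.4.** *Let $r=1$ and $\delta\le1$. For pairs of partners $a,a'$ and $b,b'$, and for $c\in Z$,*
$$|\langle a,Vc\rangle-\langle a',V'c\rangle|\le7\delta N_i(c),\qquad|\langle a,b\rangle-\langle a',b'\rangle|\le31\delta.$$
*Consequently $|h_i(Vc)-h_i'(V'c)|\le7\delta N_i(c)$.*

*Proof.* Put $t_j=d_{ij}$ and
$$g_{jl}=\langle x_j-x_i,x_l-x_i\rangle=\tfrac12(t_j^2+t_l^2-d_{jl}^2).$$
Unless $a_j=a_j'=0$, we have $t_j,t_j'\le3$. In that case $|g_{jl}|\le3t_l$, and the triangle inequality gives
$$|g_{jl}-g'_{jl}|\le\delta(t_j+t_j'+t_l+t_l')\le\delta(7+2t_l).$$
Since $|\omega(t_j)-\omega(t_j')|\le\delta$, it follows that for all $j,l$,
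$$|\langle a_j,x_l-x_i\rangle-\langle a_j',x_l'-x_i'\rangle|\le7\delta(1+t_l).$$
Bilinearity gives the first claim.

For the second, write $\langle a_j,a_l\rangle=\omega(t_l)\langle a_j,x_l-x_i\rangle$. We may assume $t_l\le3$. The difference from the primed expression is then at most $3\delta+28\delta$, and bilinearity applies again. ∎

#### 3.3.2 Stability of the Shape Matrices

We isolate the properties that the last step requires, since they will be used again in Section 4.

**Definition 3.5.** Let $A\ge1$. A rule assigning seminorms $p_x$ to the points of every point cloud in $\mathbb R^n$ is **$(A,r)$-stable** if the following hold for all $X,Y,J,\delta$ as in Section 3.1, and all $i\in J$, $u\in\mathbb R^n$, $c\in Z$:

- (P1) $p_i(u)\le\sqrt2\,|u|$;
- (P2) $p_i(u)\le(A/r)\max\{|\langle u,x_l-x_i\rangle|:d_{il}\le2r\}$;
- (P3) $p_i'(V'c)\le p_i(Vc)+A(\delta/r)N_i(c)$.

**Proposition 3.6.** *The seminorms of Definition 2.2 are $(A_n,r)$-stable, with $A_n$ depending only on $n$.*

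*Proof.* Properties (P1) and (P2) follow from (3). For (P3), take $r=1$ and drop the index $i$. If $\delta>1$, then
$$p'(V'c)\le\sqrt2\sum_{j\ne i}|c_j|(d_{ij}+\delta)\le\sqrt2\,\delta N(c).\tag{8}$$
So assume $\delta\le1$. For $S\in\mathcal L$ define a function on $Z\setminus\{0\}$ by
$$\Phi(S)(c)=\frac{(Vc)^TS\,(Vc)}{N(c)\,h(Vc)},$$
with value $0$ when $h(Vc)=0$. Define $\Phi'$ on $\mathcal L'$ using $V'$, $N'$ and $h'$. By (7) and homogeneity, $\Phi$ and $\Phi'$ are linear isometric embeddings into the *same* space $\ell_\infty(Z\setminus\{0\})$. We claim that
$$d_H\big(\Phi(\mathcal Q),\Phi'(\mathcal Q')\big)\le53\Lambda^2\delta.\tag{9}$$

Let $S=\sum\mu_\alpha a_\alpha a_\alpha^T\in\mathcal Q$. Choose partners $a_\alpha'$ and put $\widetilde S=\sum\mu_\alpha a_\alpha'a_\alpha'^{\,T}$. The non-zero eigenvalues of $S$ are those of the Gram matrix $\big(\sqrt{\mu_\alpha\mu_\beta}\,\langle a_\alpha,a_\beta\rangle\big)$, and likewise for $\widetilde S$. By Lemma 3.4, the two Gram matrices differ by at most $31\Lambda\delta$ in Frobenius norm. Hence
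$$S'=\widetilde S/(1+31\Lambda\delta)\in\mathcal Q'.$$

On the convex cone $|\xi|\le t$, the function $\xi^2/t$, extended by $0$ at the origin, is continuous and has partial derivatives bounded by $2$ and $1$. We apply this with $\xi=\langle a_\alpha,Vc\rangle$ and $t=h(Vc)$. Lemma 3.4 gives
$$\big|N(c)\Phi(S)(c)-N'(c)\Phi'(\widetilde S)(c)\big|\le21\Lambda\delta N(c).$$
Moreover $0\le\Phi'(\widetilde S)\le\Lambda$, because $h'(V'c)\le N'(c)$. Together with (7), this yields
$$\|\Phi(S)-\Phi'(\widetilde S)\|_\infty\le22\Lambda\delta,\qquad\|\Phi'(\widetilde S)-\Phi'(S')\|_\infty\le31\Lambda^2\delta.$$
The same argument applies with $X$ and $Y$ exchanged, which proves (9).

By Lemma 1.3(a) and (b), the shape matrices satisfy
$$\|\Phi(S_{x_i})-\Phi'(S_{x_i'})\|_\infty\le106\,\Gamma\Lambda^2\delta.$$
Fix $c\ne0$. Put $s=\Phi(S_{x_i})(c)$ and $t=h(Vc)/N(c)$, and define $s',t'$ likewise. Then $|s-s'|\le C_n\delta$, and $|t-t'|\le8\delta$ by Lemma 3.4 and (7). By (3), both pairs lie in the cone $2\theta t\le s\le2\Lambda t$, on which $\sqrt{st}$ is $C_n$-Lipschitz. Since $\sqrt{st}=p(Vc)/N(c)$, we obtain
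$$\frac{p'(V'c)}{N'(c)}\le\frac{p(Vc)}{N(c)}+C_n\delta.$$
Now (P3) follows from $N'\le(1+\delta)N$ and $p(Vc)\le\sqrt2N(c)$. ∎

#### 3.3.3 Stability of the Barcodes

**Proposition 3.7** (Edge values). *Consider an $(A,r)$-stable rule. For $i,j\in J$ put $d=d_{ij}$, $\varepsilon=\varepsilon(x_i,x_j)$ and $\varepsilon'=\varepsilon(x_i',x_j')$. Then*
$$\varepsilon-\varepsilon'\le60A^2q^2(1+d/r)(1+\varepsilon/r)\,\delta.$$

*Proof.* Take $r=1$. We may assume $\varepsilon>\varepsilon'$. We may also assume $\delta\le\min\{1,\varepsilon\}$, since otherwise $(1+\varepsilon)\delta\ge\varepsilon$. By (2), $d\le3\varepsilon$.

*Writing the maximizer in terms of the data.* Let $e\in Z$ have entry $1$ at $j$, entry $-1$ at $i$, and zeros elsewhere, so that $Ve=x_j-x_i$. Choose a maximizer $u$ in (1), normalized so that $\alpha_i=H_i(u)$ and $\alpha_j=H_j(u)$ sum to $1$. Then $\langle u,Ve\rangle=\varepsilon$, and $u$ minimizes the convex function $H_i+H_j-\langle\cdot,Ve/\varepsilon\rangle$. The sum and chain rules for subgradients give
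$$\frac{Ve}\varepsilon=\frac u\lambda+g_i+g_j,\qquad\lambda=q^2\alpha_i\alpha_j\le\frac{q^2}4.$$
Here $g_i$ is a subgradient of $p_i$ at $u$, multiplied by $\kappa p_i(u)/\alpha_i\in[0,1]$, and similarly for $g_j$. Thus $\langle g_i,\cdot\rangle\le p_i$, and (P2) gives
$$g_i\in A\operatorname{conv}\{\pm(x_l-x_i):d_{il}\le2\}.$$
The same holds for $g_j$. Hence $g_i+g_j=Vf$ for some $f\in Z$ with $\|f\|_1\le4A$, supported on $J_0=\{l:\min(d_{il},d_{jl})\le2\}$. We conclude that
$$u=Vc,\qquad c=\lambda(e/\varepsilon-f).$$

*Transferring the maximizer.* We test (1) for $Y$ with $u'=V'c$. Consider the symmetric bilinear form on $Z$ given by
$$\Delta(v,w)=\langle V'v,V'w\rangle-\langle Vv,Vw\rangle=-\tfrac12\sum_{k,l}v_kw_l\,(d_{kl}'^{\,2}-d_{kl}^2).$$
For $k,l\in J_0$ we have $d_{kl}\le d+4$. So for $v,w$ supported on $J_0$,
$$|\Delta(v,w)|\le5\delta(1+d)\|v\|_1\|w\|_1.$$
In addition, $|\Delta(e,e)|\le\delta(2d+\delta)\le7\varepsilon\delta$. Put $W=A^2(1+d)(1+\varepsilon)\delta/\varepsilon$. Then
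$$|\Delta(e/\varepsilon,e/\varepsilon)|\le7W,\qquad|\Delta(e/\varepsilon,f)|\le40W,\qquad|\Delta(f,f)|\le80W.$$
It follows that
$$|u'|^2\le|u|^2+167\lambda^2W,\qquad\langle u',V'e\rangle\ge\varepsilon(1-47\lambda W).$$

Next, $N_i(c)\le(d+3)\lambda(2/\varepsilon+4A)$, so (P3) gives $p_i'(u')\le p_i(u)+12\lambda W$. Using $q^{-2}\lambda\le\alpha_i$, we get
$$H_i'(u')\le\big(\alpha_i^2+167q^{-2}\lambda^2W\big)^{1/2}+12\lambda W\le\alpha_i+96\lambda W.$$
The same estimate holds for $j$. By (1),
$$\varepsilon(1-47\lambda W)\le\langle u',V'e\rangle\le\varepsilon'(1+192\lambda W).$$
Since $\varepsilon'<\varepsilon$, this gives $\varepsilon-\varepsilon'\le239\lambda\varepsilon W\le60q^2\varepsilon W$. ∎

*Proof of Theorem 3.1.* Choose $J$ with distortion $\delta=2d_{GH}(X,Y)$. By (2), all edge values are at most $qD/2$. For any $(A,r)$-stable rule, Proposition 3.7, applied in both directions, shows that corresponding edge values differ by at most $60A^2q^3(1+D/r)^2\delta$. Theorem 1.2 then bounds the bottleneck distance by
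$$120A^2q^3(1+D/r)^2\,d_{GH}(X,Y).\tag{10}$$
By Proposition 3.6 we may take $A=A_n$. ∎

## 4 Further Stability Results

### 4.1 Removing the Neighborhood Size

We now let the radius grow with the filtration scale. To keep the ellipsoids nested, we average over radii. Put $\chi=1/(2q^2)$ and
$$\overline S_{x,r}=\frac1{(1-\chi)r}\int_{\chi r}^rS_{x,s}\,ds,\qquad\Sigma_{x,r}=q^{-2}I+\kappa\overline S_{x,r}.$$
The integrand is continuous in $s$. Indeed, $S_{x,s}$ is the shape matrix of $X/s$ at $x/s$ for radius $1$. So (P3), applied in both directions, shows that its quadratic form is continuous in $s$ on $\operatorname{span}(X-X)$, which contains its range.

Since $0\preceq S_{x,s}\preceq2I$ and $\kappa\le1-\chi$, for $r\le\tilde r$ we have
$$\tilde r\,\Sigma_{x,\tilde r}-r\,\Sigma_{x,r}\succeq(q^{-2}-2\chi)(\tilde r-r)I=0.\tag{11}$$
Fix $L\ge1$. For $\varepsilon>0$, let $F^{q,L}_\varepsilon(X)$ be the flag complex given by pairwise intersections of the ellipsoids
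$$x+\varepsilon\,\Sigma_{x,\varepsilon/L}^{1/2}\,\mathbb B,$$
and let $F_0^{q,L}(X)$ be the vertex set. By (11), this is a filtration. The choice $L=1$ leaves $q$ as the only parameter.

**Theorem 4.1.** *For all point clouds $X,Y\subset\mathbb R^n$,*
$$d_b\big(\operatorname{dgm}F^{q,L}(X),\operatorname{dgm}F^{q,L}(Y)\big)\le C_n\,q^4L^2\,d_{GH}(X,Y).$$
*If $X$, $M$, $\rho$ and $\tau$ are as in Theorem 2.4 and $16q^2L\rho\le\varepsilon\le L\tau$, then*
$$E^q_{\varepsilon/\lambda}(X;M)\subset F^{q,L}_\varepsilon(X)\subset E^q_{\lambda\varepsilon}(X;M),\qquad\lambda=1+C_n\,q\varepsilon/(L\tau).$$

*Proof.* The seminorm $\bar p_{x,r}$ of $\overline S_{x,r}$ is the root mean square of the seminorms of $S_{x,s}$ over $s\in[\chi r,r]$. The root mean square of $1/s$ over this interval is $\sqrt2q/r$. The norm $N_i$ and the maximum in (P2) increase with the radius. So Proposition 3.6 and Minkowski's inequality show that the seminorms $\bar p_{x,r}$ are $(\sqrt2qA_n,r)$-stable.

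Choose $J$ with distortion $\delta=2d_{GH}(X,Y)$, and put $b=1200A_n^2q^4L^2\delta$. Suppose that $\{x_i',x_j'\}\in F^{q,L}_\varepsilon(Y)$, where $\varepsilon>0$ and $\varepsilon\ge2b$. Let $r=\varepsilon/L$, and let $t,t'$ be the edge values of $\{x_i,x_j\}$ and $\{x_i',x_j'\}$ for the seminorms $\bar p_{\cdot,r}$. Then $t'\le\varepsilon$, and $d_{ij}\le3\varepsilon+\delta\le4\varepsilon$ by (2).

If $t\le\varepsilon$, then $\{x_i,x_j\}\in F_\varepsilon^{q,L}(X)$. Otherwise, Proposition 3.7 gives
$$t-\varepsilon\le120A_n^2q^4\cdot5L\cdot\frac{2Lt}\varepsilon\,\delta=\frac{bt}\varepsilon.$$
Thus $t\le2\varepsilon$ and $t-\varepsilon\le2b$. Put $\tilde\varepsilon=t^2/\varepsilon$, so that $\varepsilon\le\tilde\varepsilon\le\varepsilon+6b$. By (11),
$$\tilde\varepsilon^{\,2}\,\Sigma_{x,\tilde\varepsilon/L}\succeq\tilde\varepsilon\varepsilon\,\Sigma_{x,r}=t^2\,\Sigma_{x,r}.$$
Hence $\{x_i,x_j\}\in F^{q,L}_{\varepsilon+6b}(X)$.

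If $\varepsilon<2b$, we first increase $\varepsilon$ to $2b$. The case $\varepsilon=b=0$ is immediate. So a shift of $8b$ suffices at every scale, and by symmetry in both directions. Theorem 1.2 gives the first claim.

For the second claim, every $s\in[\chi r,r]$ satisfies $8\rho\le s\le\tau$. Let $P$ be the projection onto $T_xM$. By (5), (6) and Lemma 2.3, each seminorm being averaged is within $C_n(r/\tau)|u|$ of $|Pu|$. The same then holds for $\bar p_{x,r}$, and we conclude as in Theorem 2.4. ∎

### 4.2 Removing the Dependence on the Dimension

The selector serves to produce a single ellipsoid at each point. If other convex bodies are acceptable, one can take $p_x=h_x$ in Definition 1.1. Denote the resulting filtration by $U^{q,r}(X)$. Its bodies are
$$\mathcal E_x=\Big\{q^{-1}v+\sqrt\kappa\sum_z\lambda_za_x(z)\ :\ |v|^2+\|\lambda\|_1^2\le1\Big\},$$
so each edge value is the optimum of a second-order cone program.

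**Theorem 4.2.** *Theorem 3.1 holds for $U^{q,r}$ with $6000$ in place of $C_n$. Theorem 2.4 holds for $U^{q,r}$ with $\lambda=1+2q(\rho/r+r/\tau)$.*

*Proof.* The seminorms $h_x$ are $(7,r)$-stable. Indeed, (P1) and (P2) are immediate, and (P3) follows from Lemma 3.4 when $\delta\le r$ and as in (8) when $\delta>r$. Now apply (10).

For the second claim, (5) and (6) give $\big|h_x(u)-|Pu|\big|\le2(\rho/r+r/\tau)|u|$, where $P$ is the projection onto $T_xM$. The rest of the proof of Theorem 2.4 is unchanged. ∎

### 4.3 The PCA Filtration

We finally return to the setting of [Can+24]. There, $E^q(X)$ uses the projection $P_x$ onto the $m$ leading left singular vectors of the centered matrix $\mathbf N_k(x)$ of the $k$ nearest neighbors of $x$. For a $k$-generic cloud, the gap
$$\eta_X=\min_{x\in X}\big(\sigma_m(\mathbf N_k(x))-\sigma_{m+1}(\mathbf N_k(x))\big)$$
is positive. Moreover, there is $\delta_N(X)\ge\delta_u(X)$ such that every injection $\mathfrak p$ moving points by at most $\delta<\delta_N(X)$ preserves all $k$-neighborhoods [Can+24, Lemma 4.9].

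**Proposition 4.3.** *For such $X$, $\delta$ and $\mathfrak p$,*
$$d_b\big(\operatorname{dgm}E^q(X),\operatorname{dgm}E^q(\mathfrak pX)\big)\le q\Big(1+(q-1)\frac{\sqrt k\,\operatorname{diam}X}{\eta_X}\Big)\delta.$$

Unlike the constant in [Can+24, Theorem 4.2], this one does not involve the smallest interpoint distance. For $q=1$ it gives the classical bound $\delta$.

*Proof.* Centering is multiplication by an orthogonal projection, so corresponding neighborhood matrices $\mathbf N,\mathbf N'$ differ by at most $\sqrt k\,\delta$ in operator norm. Wedin's theorem [Wed72] states that
$$\|P_x-P_{\mathfrak px}\|\le\frac{\|\mathbf N-\mathbf N'\|}{\sigma_m(\mathbf N)-\sigma_{m+1}(\mathbf N')}$$
in operator norm, provided the denominator is positive. If $\sqrt k\,\delta\le\eta_X/2$, Weyl's inequality bounds the right side by $s=2\sqrt k\,\delta/\eta_X$. Otherwise $s>1$, and $\|P_x-P_{\mathfrak px}\|\le s$ holds for any choice of singular vectors.

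The $q$-ellipsoid with projection $P$ is the unit ball of the norm $v\mapsto|(qI-(q-1)P)v|$. This norm lies between $|v|$ and $q|v|$, and it changes by at most $(q-1)s|v|$ when $P_x$ is replaced by $P_{\mathfrak px}$. A common point of two ellipsoids at scale $\varepsilon$ therefore lies in both perturbed ellipsoids at scale $(1+(q-1)s)\varepsilon+q\delta$. The same holds with the two clouds exchanged. So corresponding edge values satisfy
$$|\varepsilon-\varepsilon'|\le q\delta+(q-1)s\min\{\varepsilon,\varepsilon'\}.$$
Apply (2) and Theorem 1.2. ∎

## 5 Conclusion and Future Directions

Rips-type ellipsoid complexes can follow the tangent spaces of the data and still have barcodes that are Lipschitz in the Gromov–Hausdorff distance. This holds with one fixed ellipsoid per point, and, if the shapes may vary with the scale, without any neighborhood size.

Some questions remain. The constant $C_n$ from our proof grows very quickly with $n$, and we have no efficient algorithm for the selector. The filtration $U^{q,r}$ avoids both problems, but its bodies need not be ellipsoids. We do not know whether a dimension-free constant is possible with one ellipsoid per point, or whether the power $q^4$ in Theorem 4.1 can be lowered.

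## 6 Appendix

*Proof of Lemma 1.3.* We use induction on $d$. For $d=0$, take the only point, with $\Gamma_0=1$ and $\theta_0=\frac12$. Let $d\ge1$, and suppose that $\operatorname{St}$ has been defined in dimensions below $d$. In this proof, $\Gamma=\Gamma_{d-1}$ and $\theta=\theta_{d-1}$, and the constants in $O(\cdot)$ depend only on $d$. The letters $B,B'$ denote non-empty compact convex sets of dimension below $d$.

Let $C$ have dimension $d$ and affine hull $F$. Let $g_C(x)=\operatorname{dist}(x,F\setminus C)$ for $x\in F$, and let $w=\max g_C$ be the inradius of $C$.

*Step 1: a lower-dimensional approximation.* Choose a simplex of maximal volume in $C$, with vertices $v_0,\dots,v_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. By maximality, $|\lambda_j|\le1$ on $C$. Since $C$ contains a ball of radius $w$, each $\lambda_j$ is $(1/w)$-Lipschitz.

Some $\lambda_j$ has Lipschitz constant at least $1/((d+1)w)$. Otherwise the simplex would contain a ball of radius greater than $w$ about its centroid. For this $j$, choose a vector $e$ parallel to $F$ with $\|e\|\le(d+1)w$ and $\lambda_j(x+e)=\lambda_j(x)+1$. The affine map $\pi(x)=x-\lambda_j(x)e$ takes values in $\{\lambda_j=0\}$ and moves points of $C$ by at most $(d+1)w$. So $B_C=\pi(C)$ has dimension below $d$, and $d_H(B_C,C)\le(d+1)w$.

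*Step 2: the definition.* Let $R=2d+3$. For $x\in F$ put
$$f_C(x)=\inf_{B\subset F}\big(\|x-\operatorname{St}(B)\|+d_H(B,C)\big),\qquad\phi_C=\min\{g_C,(Rw-f_C)_+\}.$$
The function $\phi_C$ is $1$-Lipschitz, vanishes outside $C$, and takes values in $[0,w]$.

Choose $o\in C$ with $g_C(o)=w$. By (c) for $B_C$ and the separation theorem, $\operatorname{St}(B_C)\in\theta\pi(o)+(1-\theta)B_C$. So $\operatorname{St}(B_C)=\pi(x_0)$ for some $x_0\in\theta o+(1-\theta)C$. Then $g_C(x_0)\ge\theta w$ and $f_C(x_0)\le2(d+1)w$, which gives $\phi_C(x_0)\ge\theta w$.

Suppose that $\phi_C(x)>0$. Then $\|x-\operatorname{St}(B)\|+d_H(B,C)<Rw$ for some $B$. By (b) in lower dimension, for every $B'$ in the ambient space,
$$\|x-\operatorname{St}(B')\|\le\Gamma\big(Rw+d_H(C,B')\big).\tag{12}$$
In particular, $\phi_C$ is supported within $O(w)$ of $\operatorname{St}(B_C)$.

Normalize Lebesgue measure on $F$ so that balls of radius $w$ have volume $1$. We have $\phi_C\ge\theta w/2$ on the ball of radius $\theta w/2$ about $x_0$. Hence $w^{-1}\int\phi_C$ and $w^{-2}\int\phi_C^2$ are bounded above and below by positive constants depending only on $d$. Define
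$$\operatorname{St}(C)=\frac{\int_Fx\,\phi_C(x)\,dx}{\int_F\phi_C(x)\,dx}.$$
By convexity, this point lies in $C$ and satisfies (12). The definition uses only the affine structure and the metric of $F$, and none of the choices in Step 1. So (a) follows by induction.

*Step 3: property (c).* We may assume that $\ell$ has Lipschitz constant $1$ on $F$ and that $\min_C\ell=0$. Then $\ell\ge g_C\ge\phi_C$ on $C$, so $\ell(\operatorname{St}(C))\ge\int\phi_C^2\big/\int\phi_C$. Thus $w=O(\ell(\operatorname{St}(C)))$. By (c) for $B_C$ and by (12),
$$\theta\max_C\ell\le\ell(\operatorname{St}(B_C))+(d+1)w\le\ell(\operatorname{St}(C))+O(w)=O\big(\ell(\operatorname{St}(C))\big).$$
This is (c) for a suitable $\theta_d\le\theta$.

*Step 4: property (b).* Let $C,C'$ have dimension at most $d$, and let $\delta=d_H(C,C')$. For a set of dimension below $d$, put $w=0$ and $B_C=C$. Denote the value of $w$ for $C'$ by $w'$, and assume $w\ge w'$.

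If $w\le2(d+1)\delta$, then (12) and the induction hypothesis give
$$\|\operatorname{St}(C)-\operatorname{St}(C')\|\le O(w)+\Gamma\,d_H(B_C,B_{C'})=O(\delta).$$

Now suppose that $w>2(d+1)\delta$, and put $\eta=(d+1)\delta/w<\frac12$. Choose $v_j'\in C'$ within $\delta$ of $v_j$, and define $Tx=\sum_j\lambda_j(x)v_j'$ on $F$. The map $T-\mathrm{id}$ is $\eta$-Lipschitz. So $T$ is injective, $C'$ has dimension $d$, and $T$ is an affine bijection from $F$ onto the affine hull of $C'$. We have
$$\|Tx-x\|\le(d+1)\delta+\eta\operatorname{dist}(x,C),\qquad\operatorname{dist}(x,C)\le\|Tx-x\|+\operatorname{dist}(Tx,C')+\delta.$$
Consequently,
$$\|Tx-x\|=O(\delta)\quad\text{if }\operatorname{dist}(x,C)\le Rw\ \text{ or }\ \operatorname{dist}(Tx,C')\le Rw.\tag{13}$$

In particular, $d_H(TC,C')=O(\delta)$. Comparing support functions shows that $|g_{TC}-g_{C'}|\le d_H(TC,C')$. Since $T$ changes distances by a factor in $[1-\eta,1+\eta]$, we also have $|g_{TC}\circ T-g_C|\le\eta w$. Therefore
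$$|g_{C'}\circ T-g_C|=O(\delta),\qquad|w-w'|=O(\delta).$$

If $\phi_C(x)>0$, then $x\in C$, and only sets $B$ with $d_H(B,C)<Rw$ matter in the infimum defining $f_C(x)$. For these sets, (13) gives $d_H(TB,B)=O(\delta)$, so $\|\operatorname{St}(TB)-\operatorname{St}(B)\|=O(\delta)$ by induction. Hence $f_{C'}(Tx)\le f_C(x)+O(\delta)$. It follows that $\phi_{C'}\circ T\ge\phi_C-O(\delta)$ on all of $F$. The same argument with $T^{-1}$ gives the reverse inequality, so
$$|\phi_C-\phi_{C'}\circ T|=O(\delta).$$

Apply (12) to both $C$ and $C'$ with $B'=B_C$, and use (13). This shows that $\phi_C$ and $\phi_{C'}\circ T$ are supported in a common ball of $F$ of radius $O(w)$, and hence of volume $O(1)$. The barycenter of $\phi_{C'}\circ T$ is $y=T^{-1}\operatorname{St}(C')$, and it lies in that ball. Thus
$$\|\operatorname{St}(C)-y\|=\frac{\big\|\int_F(x-y)\big(\phi_C(x)-\phi_{C'}(Tx)\big)\,dx\big\|}{\int_F\phi_C}=O(\delta).$$
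Finally, $\|y-\operatorname{St}(C')\|=O(\delta)$ by (13). This proves (b). ∎
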